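# Faithful Reductions of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the states of a labelled MDP can be aggregated if, from a given start distribution and for $H$ steps, every policy of the reduced MDP must behave in the original MDP as predicted, up to $\epsilon$ in total variation, and no behavior of the original may be lost. We show that the usual $L_1$ condition can need exponentially more states than this goal requires. For fixed $H$, $\epsilon$ and action set $A$, every MDP with $k$ labels and transition rank $d$ has such a reduction with $k\cdot d^{O(\log d)}$ states, whose blocks form an approximately Markov process. It can be computed in polynomial time. With $O(d)$ labels this size is optimal up to the constant in the exponent, while the $L_1$ condition can force $2^{\Omega(d)}$ states. For an arbitrary MDP, if the partition may depend on time and policies do not recall past blocks, then a size doubly exponential in $H$ is sufficient and in general necessary, up to logarithmic factors in the top exponent.

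## 1 Introduction

A Markov Decision Process (MDP) describes an agent that moves between states by choosing actions and collects rewards along the way. The state space is often much larger than the task seems to require. A classical remedy is to group the states into blocks and treat each block as one state of a smaller MDP [7, 11].

Even-Dar and Mansour [9] stated what such a reduction is for: one should be able to study policies in the small MDP and rely on the conclusions in the large one. They proved that this is achieved by an $\epsilon$-homogenous partition, in which the next block distribution of every state is within $\epsilon$ of the model in the $L_1$ norm. They also showed that $L_\infty$ does not suffice and that finding the smallest partition is NP-hard, and they gave a bicriteria approximation with factors of order $\sqrt{|S|}$. Further hardness results appear in [15, 19].

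We return to their goal and ask how many blocks it really requires. The $L_1$ condition gives a discouraging answer. It can require a number of blocks that is exponential in the rank of the transition matrix, or a tower of exponentials in the horizon (Lemma 4).

Two related lines of work obtain small models by asking for less. Aggregating states by their optimal action values preserves a near optimal policy for one reward function [2], but does not predict the return of other policies. The emulators of [12, 16] are small tabular models that are accurate for a class of policies or value functions specified in advance. In our problem the class depends on the answer, since splitting a block creates new policies, and these must be predicted as well.

We call a reduction *faithful* if it predicts the distribution of labels and actions under its own policies and can reproduce this distribution for every policy of the original MDP. It then serves all reward functions of the labels at once. It is *strongly faithful* if the same holds for the whole sequence of blocks, which is an approximate form of a Markov abstraction [4]. Both notions refer to a start distribution and a horizon $H$. Requiring strong faithfulness from every start state brings back the $L_1$ condition (Lemma 3).

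Our main result (Theorem 1) concerns MDPs in which one transition carries at most $\kappa\ge 1$ nats of information. With $k$ labels, every such MDP has a strongly $\epsilon$-faithful reduction of size
$$k\cdot\exp\Big(O\big(|A|\,\kappa\,(\kappa+\ln|A|)\,(H/\epsilon)^3\big)\Big).$$
An MDP of rank $d$ has $\kappa\le\ln(d+1)$, so the size is $k\cdot d^{O(\log d)}$ for fixed $|A|$, $H$ and $\epsilon$. In comparison, an exact latent variable representation of a rank $d$ MDP can need $2^{\Omega(\sqrt d)}$ latent states [3]. For low rank MDPs a reduction can be computed in polynomial time, with $|A|^4$ in place of the factor $|A|$ (Theorem 2). The term $|A|\kappa^2$ is necessary, already for $H=3$, constant $\epsilon$ and $e^{O(\kappa)}$ labels (Theorem 4).

Next we remove all assumptions on the transitions and let the partition depend on time. Every MDP then has a faithful reduction in which the name of a block has $\big(|A|\cdot\mathrm{poly}(H,1/\epsilon,\log(2k|A|))\big)^H$ bits (Theorem 3). This is comparable to the size of a sparse sampling tree [14]. For $|A|\ge4$ we show that $|A|^{H/2-O(1)}$ bits can be necessary for constant $\epsilon$, and $|A|^{H-O(\sqrt H)}$ bits for $\epsilon$ of order $1/\sqrt H$ (Theorem 5).

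Both upper bounds come from changing the order of two quantifiers. The $L_1$ condition asks that each state agree with the model on all sets of next blocks. We ask that on each set of next blocks, almost all states of a block agree with the model. Weakening a regularity condition in order to shrink a partition is the idea of Frieze and Kannan [10]. Our blocks are analogues of the good sets of Malliaris and Shelah [18], whose connection to online learning is developed in [17]. We bound their number by describing a distribution through a short list of corrections, as in [1, 13]. These tools are known. Our contribution is the reduction theorems for MDPs and the lower bounds.

## 2 Model

**Definition 1.** *A labelled MDP is a tuple $M=(S,A,P,\mu,\ell)$, where $S$ and $A$ are finite sets of states and actions, $P(s,a)$ is the distribution of the next state, $\mu$ is the start distribution, and $\ell:S\to\{1,\dots,k\}$ is a labelling.*

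Fix a horizon $H\ge2$ and an accuracy $0<\epsilon\le1$. A policy may be randomized and may depend on the entire history. It generates a run $s_0,a_0,\dots,s_{H-1},a_{H-1}$. The *trace* of the run is the sequence of pairs $(\ell(s_t),a_t)$, and $\tau_t$ denotes its first $t$ pairs. A *return* is any function from traces to $[0,1]$.

This covers ordinary rewards $R(s,a)\in[0,1]$. Label each state by its vector of rewards, rounded down to multiples of $\epsilon$. Then $k\le(1+1/\epsilon)^{|A|}$, and the average reward of a run is within $\epsilon$ of a function of its trace. The normalized discounted reward is within $2\epsilon$ of such a function when $H\ge\ln(1/\epsilon)/(1-\gamma)$.

We write $d_{TV}$ for total variation distance, which is half the $L_1$ distance. Two distributions are *$\epsilon$-close* if $d_{TV}\le\epsilon$.

**Definition 2.** *A reduction of $M$ consists of a surjection $\phi:S\to Z$, such that $\ell$ is constant on each block $\phi^{-1}(z)$, and a distribution $P'(z,a)$ on $Z$ for every $z$ and $a$. Its size is $|Z|$. The reduced MDP $M'$ has states $Z$, transitions $P'$, and the labels and start distribution induced by $\phi$.*

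We identify a set of blocks with its union and write $z_t=\phi(s_t)$. A reduction is *$\epsilon$-homogenous* [7, 9] if for all $s$ and $a$,
$$\sum_{z\in Z}\big|P(s,a)(z)-P'(\phi(s),a)(z)\big|\le\epsilon .$$

A *reduced policy* draws $a_t$ from a distribution that depends only on $(\tau_t,z_t)$. It can be run in both $M$ and $M'$. In particular, every stationary policy of $M'$ is a reduced policy.

**Definition 3.** *A reduction is $\epsilon$-faithful if the following holds:*

1. *For every reduced policy, its trace distributions in $M$ and in $M'$ are $\epsilon$-close.*
2. *For every policy $\sigma$ of $M$, some reduced policy has a trace distribution in $M'$ that is $\epsilon$-close to that of $\sigma$ in $M$.*

*It is strongly $\epsilon$-faithful if it is $\epsilon$-faithful when the blocks themselves are taken as the labels.*

In the strong version the reduced policies are all the history dependent policies of $M'$. Note that, for any return, a best reduced policy for $M'$ is $2\epsilon$-optimal in $M$. Condition 2 loses $\epsilon$ in passing to $M'$, and Condition 1 loses $\epsilon$ in passing back.

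Let $\mathcal R$ consist of $\mu$ and all the distributions $P(s,a)$. The *capacity* of $M$ is
$$\min_\nu\max_{\rho\in\mathcal R}KL(\rho\|\nu),$$
where $\nu$ ranges over distributions on $S$ and $KL$ is relative entropy in nats. This is the Shannon capacity of the channel whose rows are $\mathcal R$. The *rank* of $M$ is the dimension of the span of the vectors $P(s,a)$. The next bound is standard. The quantity $C$ in it is essentially the pushforward coverability studied in [6].

**Lemma 1.** *Let $C=\sum_s\max_{\rho\in\mathcal R}\rho(s)$ and $\nu(s)=\max_{\rho\in\mathcal R}\rho(s)/C$. Then $KL(\rho\|\nu)\le\ln C$ for all $\rho\in\mathcal R$. If $M$ has rank $d$, then $C\le d+1$.*

*Proof.* The first claim holds because $\rho\le C\nu$. For the second, choose $d$ of the vectors $P(s,a)$ that span the largest volume. By Cramer's rule, every $P(s,a)$ is a combination of them with coefficients in $[-1,1]$, so it is pointwise at most their sum. Adding $\mu$ gives a vector of total mass $d+1$ that dominates all of $\mathcal R$. □

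## 3 Faithfulness versus $L_1$

We first reduce faithfulness to a condition on single steps. For a policy $\sigma$ of $M$ and $t\le H-2$, define the *defect*
$$\Delta_t(\sigma)=E\Big[d_{TV}\big(\Pr[z_{t+1}=\cdot\mid\tau_t,z_t,a_t],\;P'(z_t,a_t)\big)\Big].$$
Total variation distance is a maximum over sets, and therefore
$$\Delta_t(\sigma)=\max_T E\big[P(s_t,a_t)(T)-P'(z_t,a_t)(T)\big].\tag{1}$$
The maximum is over all ways of choosing a set $T\subseteq Z$ as a function of $(\tau_t,z_t,a_t)$. The set may depend on the block of $s_t$, but not on $s_t$ itself.

The policy used in the next proof is the usual projection of a history dependent policy [8].

**Lemma 2.** *If $\sum_t\Delta_t(\sigma)\le\epsilon$ for every policy $\sigma$ of $M$, then the reduction is $\epsilon$-faithful.*

*Proof.* Given $\sigma$, let $\pi$ be the reduced policy that plays $a$ with probability $\Pr_\sigma[a_t=a\mid\tau_t,z_t]$, defined arbitrarily on conditions of probability zero. If $\sigma$ is itself reduced, take $\pi=\sigma$. Let $p_t$ be the distribution of $(\tau_t,z_t,a_t)$ under $\sigma$ in $M$, and let $p'_t$ be its distribution under $\pi$ in $M'$. Then $p_0=p'_0$.

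In both processes, the distribution at time $t+1$ is obtained from that at time $t$ by drawing $z_{t+1}$, appending $(\ell(z_t),a_t)$ to $\tau_t$, discarding $z_t$, and drawing $a_{t+1}$ from $\pi$. Only the conditional distribution of $z_{t+1}$ differs. Hence
$$d_{TV}(p_{t+1},p'_{t+1})\le d_{TV}(p_t,p'_t)+\Delta_t(\sigma).$$
The trace is a function of $(\tau_{H-1},z_{H-1},a_{H-1})$, so both conditions of Definition 3 follow. □

Applied to the identity reduction of $M'$, the lemma shows that reduced policies realize every trace distribution of $M'$. In particular, a strongly $\epsilon$-faithful reduction is $\epsilon$-faithful.

**Lemma 3.** *An $\epsilon$-homogenous reduction is strongly $(H\epsilon/2)$-faithful for every start distribution. A reduction that is strongly $\epsilon$-faithful from every start state is $2\epsilon$-homogenous.*

*Proof.* For the first claim, the expression inside the expectation in (1) is at most $\epsilon/2$, and Lemma 2 applies. For the second, start at $s$, play $a$, and compare the distributions of $z_1$ in $M$ and $M'$. □

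The following example shows how expensive the $L_1$ condition can be.

**Lemma 4.** *Let $d\ge100$ be even, let $n_0=d$, and let $n_{j+1}=2\lfloor e^{n_j/16}/2\rfloor$. For every $h\ge1$ there is an MDP with one action, $d+h$ labels and capacity at most $\ln(d+2h)$, such that every $\epsilon$-homogenous reduction with $\epsilon<1/4$ has size at least $n_h$. For $h=1$ its rank is $d$.*

*Proof.* Level $0$ has $d$ absorbing states with distinct labels. For $1\le j\le h$, level $j$ has $n_j$ states, which share a new label. The start distribution is uniform on level $h$.

Arrange level $j$ in $m=n_j/2$ pairs. A greedy choice and Hoeffding's inequality give at least $e^{m/8}$ words in $\{0,1\}^m$ with pairwise Hamming distance at least $m/4$. Assign distinct words to the states of level $j+1$. A word selects one state from each pair, and the next state is uniform among those selected.

Two states of level $j+1$ have next state distributions at $L_1$ distance at least $1/2$. Thus, if the blocks of level $j$ are singletons, so are those of level $j+1$. The labels start the induction.

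In Lemma 1, level $0$ contributes $d$ to $C$ and each other level contributes at most $2$. For $h=1$, all transitions lead to the $d$ absorbing states. □

For fixed $\epsilon$ and $H=h+1$, Theorem 1 will give strongly faithful reductions of these MDPs that are much smaller. For $h=1$ the size drops from $2^{\Omega(d)}$ to $d^{O(\log d)}$. For $d=100$ it drops from a tower of height $\Omega(h)$ to $\exp(O(h^3\log^2h))$.

## 4 The Partition Scheme

Both upper bounds use one procedure. Its data are the following:

- a set $U$ of states, with at most $k$ labels, and a distribution $\nu$ on $U$;
- a finite set $Y$, and a distribution $p(s,a)$ on $Y$ for every $s\in U$ and $a\in A$;
- a distribution $q^0$ on $Y$ with $KL(p(s,a)\|q^0)\le\kappa$ for all $s$ and $a$;
- parameters $0<\delta\le1$ and $0<\beta\le1/2$.

We set $D=\lceil2|A|\kappa/\delta^2\rceil$.

We first describe the procedure informally. It holds a set $X$ of states and a guess $q_a$ for their distributions under each action $a$. If a noticeable part of $X$ gives some set $T$ more weight than the guess does, we split off that part and treat it recursively with a corrected guess. What remains of $X$ becomes a block. Each part is large, which bounds the branching. Each correction brings the guess closer to every state in the part, which bounds the depth.

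For $z\subseteq U$ and $T\subseteq Y$, let
$$\mathrm{Dev}(z,q,a,T)=\{s\in z:\ p(s,a)(T)>q_a(T)+\delta\}.$$
We call Algorithm 1 once for each nonempty label class of $U$, with $q_a=q^0$ for all $a$.

```
Input  : a set of states X, a distribution q_a on Y for each action a
Output : blocks that partition X, each with a guess and a weight
z = X;
while some a ∈ A and T ⊆ Y satisfy ν(Dev(z,q,a,T)) > β·ν(X) do
    B = Dev(z,q,a,T);
    z = z − B;
    q' = q, except that q_a is multiplied by 1+δ on T and renormalized;
    Refine(B,q');
end
if z is not empty then
    output the block z, with guess q^z = q and weight θ(z) = ν(X);
end
```

**Algorithm 1:** The procedure Refine$(X,q)$

**Lemma 5.** *The recursion has depth at most $D$. It outputs at most $2k\beta^{-D}$ blocks, and $\sum_z\theta(z)\le D+1$. These claims remain true if the loops are stopped early.*

*Proof.* For a state $s$ in a call with guess $q$, consider the potential
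$$\sum_a KL(p(s,a)\|q_a).$$
It is nonnegative, and at most $|A|\kappa$ in an initial call. Suppose $s$ is passed to a recursive call because of $a$ and $T$. Let $\lambda=\ln(1+\delta)$, so that $\delta\ln2\le\lambda\le\delta$. The potential decreases by
$$\lambda\,p(s,a)(T)-\ln E_{y\sim q_a}\big[e^{\lambda 1_T(y)}\big].$$
By Hoeffding's lemma the logarithm is at most $\lambda q_a(T)+\lambda^2/8$. The decrease is therefore at least $\lambda\delta-\lambda^2/8\ge\delta^2/2$. Every call contains a state, so the depth is at most $D$.

The sets $B$ removed in one call are disjoint, and each has mass greater than $\beta\nu(X)$. There are thus at most $1/\beta$ of them. The number of calls is at most $k\sum_{i=0}^D\beta^{-i}\le2k\beta^{-D}$, and each call outputs at most one block of its own.

Finally, the sets $X$ at any one depth are disjoint, so their masses sum to at most $1$. □

**Lemma 6.** *Choose any set $T_{z,a}\subseteq Y$ for every output block $z$ and action $a$. Then*
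$$\nu\Big(\bigcup_{z,a}\mathrm{Dev}(z,q^z,a,T_{z,a})\Big)\le|A|(D+1)\beta .$$

*Proof.* By the exit condition of the loop, the set indexed by $(z,a)$ has mass at most $\beta\theta(z)$. Sum over $z$ and $a$ and use Lemma 5. □

## 5 MDPs of Bounded Capacity

Suppose that $KL(\rho\|\nu)\le\kappa$ for all $\rho\in\mathcal R$, where $\kappa\ge1$. We run the scheme with
$$U=Y=S,\qquad p=P,\qquad q^0=\nu,\qquad \beta=\frac{e^{-2\kappa/\delta}}{|A|(D+1)}.$$
We let $P'(z,a)$ be the distribution that $q^z_a$ induces on the blocks. By Lemma 5,
$$\ln|Z|\le\ln(2k)+D\ln(1/\beta)=\ln k+O\big(|A|\,\kappa\,(\kappa+\ln|A|)\,\delta^{-3}\big).\tag{2}$$

So far the capacity has bounded the depth of the recursion. It also guarantees that no history can steer the process into a set of very small $\nu$-mass.

**Lemma 7.** *If $\nu(B)\le e^{-2\kappa/\delta}$, then $\rho(B)\le\delta$ for every $\rho\in\mathcal R$.*

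*Proof.* If $\nu(B)=0$ then $\rho(B)=0$. Otherwise, the data processing inequality for the indicator of $B$ gives
$$\kappa\ge\rho(B)\ln\frac1{\nu(B)}-\ln2 .$$
Hence $\rho(B)\le(\kappa+\ln2)\,\delta/(2\kappa)\le\delta$. □

**Lemma 8.** *With the blocks taken as labels, $\Delta_t(\sigma)\le2\delta$ for every policy $\sigma$ of $M$ and every $t$.*

*Proof.* Fix a maximizing choice of sets in (1), and condition on the full history $s_0,a_0,\dots,s_{t-1},a_{t-1}$. This determines $\tau_t$, so we are left with one set $T_{z,a}$ for each block and action. The conditional distribution of $s_t$ is $P(s_{t-1},a_{t-1})$, or $\mu$ when $t=0$. In either case it belongs to $\mathcal R$.

Let $B$ be the union in Lemma 6. By Lemmas 6 and 7, the conditional probability that $s_t\in B$ is at most $\delta$. If $s_t\notin B$, the expression inside the expectation in (1) is at most $\delta$, whichever action is played. If $s_t\in B$, it is at most $1$. □

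Taking $\delta=\epsilon/(2H)$ and combining (2) with Lemmas 1, 2 and 8 gives the main theorem.

**Theorem 1.** *Every MDP with $k$ labels and capacity at most $\kappa$, where $\kappa\ge1$, has a strongly $\epsilon$-faithful reduction of size at most*
$$k\cdot\exp\Big(O\big(|A|\,\kappa\,(\kappa+\ln|A|)\,(H/\epsilon)^3\big)\Big).$$
*In particular, an MDP of rank $d\ge2$ has one of size $k\cdot(d|A|)^{O(|A|(H/\epsilon)^3\log d)}$.*

Neither the partition nor the reduced transitions depend on time.

### 5.1 A Polynomial Time Version

The loop of Algorithm 1 ranges over all subsets of $S$. We now replace them by a short list of candidates. The *cut norm* of a matrix is the largest absolute value of the sum of a submatrix.

**Fact 1** [5]. *There are a constant $c_0\in(0,1]$ and a polynomial time algorithm that, given a rational matrix, finds a submatrix whose sum has absolute value at least $c_0$ times the cut norm.*

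In each iteration of the loop, for each $\rho\in\mathcal R$ and $a\in A$, form the matrix with entries
$$\rho(s)\big(P(s,a)(y)-q_a(y)\big),\qquad s\in z,\ y\in S .$$
Its rows sum to zero, so complementing the column set reverses the sign of a submatrix sum. Writing $x_+=\max(x,0)$, its cut norm is therefore
$$e(\rho,z,a)=\max_{T\subseteq S}\sum_{s\in z}\rho(s)\big(P(s,a)(T)-q_a(T)\big)_+ .$$
Fact 1 provides a set $T$ that attains at least a $c_0$ fraction of this maximum. We test the loop condition only on these candidate pairs $(a,T)$, and leave the loop when none satisfies it.

**Lemma 9.** *With the blocks taken as labels, the modified procedure gives $\Delta_t(\sigma)\le2|A|\delta/c_0$ for every $\sigma$ and $t$.*

*Proof.* Fix $\rho$ and $a$. For an output block $z$, let $T_z$ be the last candidate computed for $(\rho,a)$, and let $B_z=\mathrm{Dev}(z,q^z,a,T_z)$. Then
$$c_0\,e(\rho,z,a)\le\delta\rho(z)+\rho(B_z)\qquad\text{and}\qquad\nu(B_z)\le\beta\theta(z).$$
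The sets $B_z$ are disjoint, so Lemmas 5 and 7 give $\sum_z\rho(B_z)\le\delta$. Thus $\sum_z e(\rho,z,a)\le2\delta/c_0$.

Now condition on the history as in Lemma 8, and let $\rho$ be the distribution of $s_t$. The conditional expectation in (1) is at most $\sum_a\sum_z e(\rho,z,a)$. □

**Theorem 2.** *Suppose we are given an MDP in tabular form, a number $\kappa\ge1$, and a distribution $\nu$ with $KL(\rho\|\nu)\le\kappa$ for all $\rho\in\mathcal R$, all with rational entries. A strongly $\epsilon$-faithful reduction of size at most*
$$k\cdot\exp\Big(O\big(|A|^4\,\kappa\,(\kappa+\ln|A|)\,(H/\epsilon)^3\big)\Big)$$
*can be computed in time polynomial in the input size, $\kappa$, $H$ and $1/\epsilon$. For an MDP of rank $d$, Lemma 1 supplies $\nu$, with $\kappa=\lceil\ln(d+1)\rceil$.*

*Proof.* Take $\delta=c_0\epsilon/(2|A|H)$. Round $\delta$, and then $\beta$, down to powers of two. Lemmas 2 and 9 give strong faithfulness, and (2) gives the size.

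There are at most $(D+1)|S|$ calls, and each loop iteration either starts a call or ends one. An iteration uses Fact 1 at most $|A||\mathcal R|$ times. Each guess is obtained from $\nu$ by at most $D$ multiplications and a normalization, so all numbers have polynomial length. □

## 6 Arbitrary MDPs

An MDP is *layered* if $S$ is a disjoint union of sets $S_0,\dots,S_{H-1}$, the start distribution is supported on $S_0$, and for $t\le H-2$ all transitions from $S_t$ lead to $S_{t+1}$. Transitions from the last layer play no role. Every MDP becomes layered when its state is paired with the time, which amounts to letting the partition depend on time.

The capacity may now be arbitrarily large. However, once the next layer has been divided into $N$ blocks, a transition to a block carries at most $\ln N$ nats. We can therefore work backwards, and each layer only multiplies the logarithm of the size.

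**Theorem 3.** *Let $\Lambda=\ln(4k|A|H/\epsilon)$ and $\Gamma=200|A|H^3\Lambda/\epsilon^2$. Every layered MDP with $k$ labels has an $\epsilon$-faithful reduction of size at most $H\exp(\Gamma^H)$. For fixed $k$, $|A|$, $H$ and $\epsilon$, it can be computed in polynomial time.*

*Proof.* We construct partitions $Z_t$ of $S_t$ with $\ln|Z_t|\le\Gamma^{H-t}$. Let $Z_{H-1}$ consist of the label classes of the last layer.

Given $Z_{t+1}$, run the scheme of Section 4 with $U=S_t$ and $Y=Z_{t+1}$. Let $p(s,a)$ be the distribution of the next block and let $q^0$ be uniform, so that we may take $\kappa=\Gamma^{H-t-1}$. Let $\nu$ be the distribution of $s_t$ under uniformly random actions, and set
$$\delta=\frac{\epsilon}{2H},\qquad\beta=\frac{\delta}{(D+1)(k|A|^2)^H}.$$
The output blocks form $Z_t$, and $P'(z,a)=q^z_a$.

We first bound the size. We have $D\le9|A|H^2\kappa/\epsilon^2$ and $D+1\le\Gamma^H$. Also $\ln\Gamma\le\ln200+4\Lambda\le10\Lambda$. Hence
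$$\ln(1/\beta)\le\Lambda+H\ln\Gamma+2H\Lambda\le13H\Lambda .$$
By Lemma 5,
$$\ln|Z_t|\le\Lambda+117|A|H^3\Lambda\kappa/\epsilon^2\le\Gamma\kappa=\Gamma^{H-t}.$$

Next we bound the defect of a policy $\sigma$. Fix a maximizing choice of sets in (1). There are at most $(k|A|)^t$ values of $\tau_t$, and Lemma 6 gives an exceptional set for each. Their union $B$ satisfies
$$\nu(B)\le(k|A|)^t|A|(D+1)\beta .$$
Every history up to $s_t$ is at most $|A|^t$ times as likely under $\sigma$ as under uniformly random actions. Thus $\Pr_\sigma[s_t\in B]\le|A|^t\nu(B)\le\delta$. Outside $B$, the expression inside the expectation in (1) is at most $\delta$. So $\Delta_t(\sigma)\le2\delta$, and Lemma 2 applies.

The loops can be implemented by trying all subsets of $Z_{t+1}$, whose number is bounded in terms of $k$, $|A|$, $H$ and $\epsilon$. □

## 7 Lower Bounds

In this section mutual information is measured in bits. Both proofs use the following standard inequality. If $X_1,\dots,X_n$ are independent and $z$ takes at most $N$ values, then
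$$\log_2N\ \ge\ I(z;X_1,\dots,X_n)\ \ge\ \sum_iI(z;X_i).\tag{3}$$

### 7.1 The Square of the Capacity

One might expect $O(\kappa)$ bits per action to suffice in Theorem 1. The next example shows otherwise. Its middle state is a list of subspaces. One transition reveals only a single vector, but the block has to retain whole subspaces.

**Theorem 4.** *For every action set $A$ and every $m\ge2$, there is an MDP with $2\cdot4^m$ labels, capacity at most $\ln(3\cdot4^m)$ and rank at most $(|A|+1)4^m$, such that for $H=3$ every strongly $\frac1{32}$-faithful reduction has size at least $2^{|A|(m^2/2-1)}$.*

*Proof.* Let $\mathcal G$ be the set of $m$-dimensional subspaces of $\mathbb F_2^{2m}$. It contains the graphs of all linear maps on $\mathbb F_2^m$, so $|\mathcal G|\ge2^{m^2}$. The MDP has three layers.

- The first consists of the nonzero vectors $y$, and $\mu$ is uniform on it.
- The second consists of the tuples $x=(V_a)_{a\in A}\in\mathcal G^A$. Action $a$ at $y$ leads to a uniform tuple subject to $y\in V_a$.
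- The third consists of an absorbing copy $y'$ of every vector. Action $a$ at $x$ leads to a uniform $y'\in V_a^\perp$.

Each state of the first and third layers has its own label, and the second layer has one further label.

Fewer than $|A|4^m$ transition vectors come from the first layer, and all others are supported on the third layer. This bounds the rank. A fixed nonzero vector lies in a $1/(2^m+1)$ fraction of $\mathcal G$. Hence every $\rho\in\mathcal R$ is at most $3\cdot4^m$ times the average of the uniform distributions on the three layers. This bounds the capacity.

Consider a strongly $\epsilon$-faithful reduction with $\epsilon=1/32$, and the policy that always plays a fixed action $a$. By symmetry $x$ is uniform. Given $x$, the vectors $y$ and $y'$ are independent and uniform in $V_a\setminus\{0\}$ and $V_a^\perp$. Let $z=\phi(x)$, and let $\omega$ be the distribution of $(y,z,y')$.

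In $M'$ the third block is drawn from $P'(z,a)$. The distributions of the three blocks in $M$ and $M'$ are $\epsilon$-close, and so are those of the first two blocks. Therefore $\omega$ is $2\epsilon$-close to $\omega(y,z)P'(z,a)(y')$. Summing over $y$ gives
$$E_z\big[d_{TV}\big(\omega(y'=\cdot\mid z),P'(z,a)\big)\big]\le2\epsilon .$$
It follows that $\omega$ is $4\epsilon$-close to $\tilde\omega(y,z,y')=\omega(y,z)\,\omega(y'\mid z)$.

To sample from $\tilde\omega$, draw $z$, draw independent uniform tuples $x,\tilde x$ from this block, and then draw $y\in V_a\setminus\{0\}$ and $y'\in\tilde V_a^\perp$. If $V_a\ne\tilde V_a$, then $y\notin\tilde V_a$ with probability at least $1/2$. In that case $\langle y,y'\rangle=1$ with probability $1/2$. Under $\omega$ the inner product is always $0$. Hence
$$\Pr[V_a\ne\tilde V_a]\le16\epsilon=1/2 .$$

The subspace $\tilde V_a$ is generated from $z$ alone, so Fano's inequality gives
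$$I(z;V_a)\ge\tfrac12\log_2|\mathcal G|-1\ge m^2/2-1 .$$
This holds for every $a$, with the same uniform distribution of $x$. The subspaces $V_a$ are independent, and (3) completes the proof. □

For one action this is a Markov chain of rank at most $d=2\cdot4^m$, with $d$ labels, that needs $d^{\Omega(\log d)}$ blocks.

### 7.2 The Double Exponential

The last lower bound holds under a much weaker requirement than faithfulness. It uses a single return, and only policies that look at the time and the current block.

Let $|A|\ge4$, let $b,r\ge1$ be integers, and put $W=A^b$ and $H=(b+1)(r+1)+2$. For $0\le j\le r$, a state of *stage $j$* is a pair $(w,x)$, where $w\in W$ and $x:W^j\to\{0,1\}$ is a table. At stage $0$ the table is a single bit.

In the first $b$ steps the agent spells a word $w$ with its actions. It then arrives at the stage $0$ state $(w,x)$, with $x$ uniform. At a state $(w,x)$ of stage $j$, four actions have the following roles.

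- *Keep* leads to the state $(w,x')$ of stage $j+1$, with $x'$ a new uniform table.
- *Embed* leads to a state $(w',x')$ of stage $j+1$. Here $x'(w,\cdot)=x$, while $w'$ and the other entries of $x'$ are independent and uniform.
- *Read* lets the agent spell an index $u\in W^j$ with its next $jb$ actions, and then guess $x(u)$ with one more action. It wins if the guess is right, and loses otherwise.
- *Stop* loses.

All other actions at stage states lose, as do Keep and Embed at stage $r$. Winning and losing are absorbing, and the outcome is settled by time $H-1$.

There are four labels: two for the states of stage $0$, showing the bit $x$, one for winning, and one for all other states. The return is $1$ if the last label is the winning one, and $0$ otherwise. Pairing states with the time makes the MDP layered. Stage $j$ occurs only at time $b+j$.

Fix a reduction with the following property.

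> (∗) Every deterministic policy that depends only on $(t,z_t)$ has the same expected return in $M$ and in $M'$, up to $\epsilon$.

For $u\in W^j$, let $g_u:Z\to\{0,1\}$ be an optimal predictor of $x(u)$ from the block of a uniform stage $j$ state $(w,x)$. Let $\mathrm{err}(u)$ be its error probability, and $\mathrm{err}(u\mid w)$ its error probability given $w$. We show that a bit which is visible in the block before it is embedded must remain visible afterwards.

**Lemma 10.** *For $j<r$, $w\in W$ and $u\in W^j$, we have $\mathrm{err}((w,u))\le\mathrm{err}(u\mid w)+32\epsilon$.*

*Proof.* For $F,G\subseteq Z$ and a bit $c$, consider the following policy. It spells $w$ and plays Keep $j$ times. At time $b+j$ it plays Embed if the block is in $F$, and Stop otherwise. At the next step it plays Read if the block is in $G$, and Stop otherwise. Then, whatever it observes, it spells $(w,u)$, guesses $c$, and repeats a fixed action until the end.

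Let $J(F,G,c)$ and $J'(F,G,c)$ be its expected returns in $M$ and $M'$. Let $z=\phi(w,x)$ for a uniform table $x$ of stage $j$, and let $z'$ be the block reached from $(w,x)$ by Embed. Then
$$J(F,G,c)=\Pr[z\in F,\ z'\in G,\ x(u)=c].$$
In particular, $J$ vanishes when $F$ or $G$ is empty.

In $M'$, the distribution $p_F$ of the block at time $b+j+1$ does not depend on $G$ or $c$. For a block $v$ at that time, let $f_c(v)$ be the expected return after Read minus the expected return after Stop. By the Markov property of $M'$, it does not depend on $F$ or $G$. Thus
$$J'(F,G,c)-J'(F,\emptyset,c)-J'(\emptyset,G,c)+J'(\emptyset,\emptyset,c)=\sum_{v\in G}\big(p_F(v)-p_\emptyset(v)\big)f_c(v).$$
By (∗), the left side is within $4\epsilon$ of $J(F,G,c)$.

Let $F_i=g_u^{-1}(i)$. For each block $v$ define two $2\times2$ matrices,
$$K_v(i,c)=\Pr[g_u(z)=i,\ x(u)=c,\ z'=v],\qquad L_v(i,c)=\big(p_{F_i}(v)-p_\emptyset(v)\big)f_c(v).$$
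We have shown that $\big|\sum_{v\in G}(K_v(i,c)-L_v(i,c))\big|\le4\epsilon$ for every $G$. Apply this to the blocks where the difference is positive and to those where it is negative, and sum over the four entries. This gives
$$\sum_v\|K_v-L_v\|_1\le32\epsilon,$$
where the norm is entrywise. Replacing the entries of $L_v$ by their absolute values does not increase this sum. So we may assume that $L_v(i,c)=\alpha_i\eta_c$ with nonnegative factors that depend on $v$.

For a $2\times2$ matrix $K$, let
$$\Psi(K)=\min\{K(0,0)-K(0,1),\ K(1,1)-K(1,0)\}.$$
This is the smaller column sum minus the sum of the off-diagonal entries. It is $1$-Lipschitz in the entrywise $L_1$ norm, and
$$\Psi(L_v)=\min\{\alpha_0(\eta_0-\eta_1),\ \alpha_1(\eta_1-\eta_0)\}\le0 .$$
Therefore $\sum_v\Psi(K_v)\le32\epsilon$.

The off-diagonal entries of all the $K_v$ sum to $\mathrm{err}(u\mid w)$. The state $(w',x')$ reached by Embed is uniform in stage $j+1$, and $x'(w,u)=x(u)$. Hence the smaller column sums add up to the optimal error in predicting $x'(w,u)$ from its block, which is $\mathrm{err}((w,u))$. □

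**Theorem 5.** *Let $|A|\ge4$, $b,r\ge1$, $H=(b+1)(r+1)+2$ and $\epsilon\le1/(128r)$. There is a layered MDP with four labels in which every reduction satisfying (∗), and hence every $\epsilon$-faithful reduction, has size at least $2^{|A|^{br}/6}$.*

*Proof.* At stage $0$ the error is zero, since the label shows the bit. Averaging Lemma 10 over $w$ and $u$ shows that the mean error over all indices grows by at most $32\epsilon$ per stage. At stage $r$ it is therefore at most $1/4$.

Let $z$ be the block of a uniform stage $r$ state, and let $h_2$ be the binary entropy function. By (3), Fano's inequality and the concavity of $h_2$,
$$\log_2|Z|\ge\sum_{u\in W^r}\big(1-h_2(\mathrm{err}(u))\big)\ge|W|^r\big(1-h_2(1/4)\big)\ge|A|^{br}/6 .\qquad\square$$

With $r=1$ the exponent of $|A|$ is $H/2-2$, for $\epsilon=1/128$. With $r=b$ it is $H-O(\sqrt H)$, for $\epsilon=1/(128r)$. In the second case, let $N$ be the worst case size of a smallest $\epsilon$-faithful reduction of a layered MDP with four labels. Theorems 3 and 5 give
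$$\ln\ln N=(1+o(1))\,H\ln|A|$$
when $H\to\infty$ and $\ln|A|/\ln H\to\infty$. For constant $|A|$, the two bounds on $\ln\ln N$ differ by a factor $O(\log H)$.

We have not determined the best dependence on $H$ and $\epsilon$ in Theorem 1. We also leave open whether Theorem 3 holds for strongly faithful reductions.
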